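# Oracle-Efficient Evaluation of LLM Performance without Historical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Active methods for estimating the benchmark accuracy of a large language model (LLM) owe their efficiency to a historical record that covers the question bank. We show that this record is unnecessary. Suppose that $M$ models arrive one at a time, each may be asked $n$ of $N$ questions, and nothing is known in advance. We propose *Nested Panel Querying* (NPQ), which (a) builds its own history on nested random panels; (b) selects questions by priority sampling; and (c) returns unbiased estimates and finite-sample confidence intervals (CIs) for every outcome matrix.

Under a rank-$k$ logistic factor model, the average mean squared error of NPQ is within $o(1/n)$ of that of an oracle that knows every success probability. This holds once $M,n\gg k\log^3M$, however large $N$ is. If the oracle error is $s^2/n$, we show that the minimax excess is $n^{-1}\big(s\sqrt{k/M}+k/M+s^{4/3}(k/n)^{1/3}+k/n\big)$, up to a factor of order $\log^3M$. The lower bound covers all adaptive procedures. A polynomial-time version of NPQ comes within any fixed tolerance of the oracle for every exchangeable population of models and questions.

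## 1 Introduction

**Motivation** Wu, Nair and Candès (2026) showed that past evaluations can make new ones much cheaper. Their method, Factorized Active Querying (FAQ), fits a factor model to historical outcomes and uses it to imitate an oracle sampling policy. It needs up to five times fewer queries than uniform sampling. These gains rest on about 2,200 earlier models, each run on roughly 10,000 questions. With 0.1% of that record only a modest gain remains, and transfer from another benchmark gives a factor of at most 1.32.

The saving therefore presupposes the expense that it is meant to avoid. Wu et al. point out that each evaluation adds to the history, so efficiency should improve over time. We ask how far this can go from an empty record, when the bank is so large that most questions will never be put to any model.

**Problem description** Let $Z=(z_{ij})\in\{0,1\}^{M\times N}$ be a fixed, unknown matrix that records whether model $i$ answers question $j$ correctly. There are no covariates. Models arrive in order. While model $i$ is available, we may query about $n$ entries of its row, and must then report an estimate and a CI for
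$$\theta_i:=\frac1N\sum_{j=1}^N z_{ij}.$$
Unbiasedness and coverage must hold for every $Z$, over the randomness of the procedure. Throughout, $M\ge2$ and $64\le n\le N$. The letters $c,C$ denote positive universal constants.

**Our contributions** We determine what the absence of history costs, and show that the cost does not grow with the bank.

(a) *Oracle efficiency from an empty record.* Under a factor model, NPQ approaches the smallest variance available to any unbiased procedure that knows the true probabilities. The leading constant is exact and includes the finite-bank correction. All learning queries are charged to the budget (Theorems 5.1 and 5.2).

(b) *The minimax price of a cold start.* We give upper and lower bounds on the excess error that match up to logarithms in $M$. For large $n$, the optimal root mean squared error is
$$\frac{s+\tilde\Theta(\sqrt{k/M})}{\sqrt n},$$
where $s/\sqrt n$ is the oracle value (Theorem 5.2).

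(c) *Efficiency without a factor model.* For every exchangeable population, a polynomial-time version approaches the oracle to any prescribed tolerance (Theorem 5.3).

Validity requires none of these models (Theorem 3.1). The results also cannot be obtained by rerunning FAQ on its own accumulated history. Any such scheme can be stuck at the error of uniform sampling until $M$ is of order $N/n$ (Proposition 5.4).

## 2 Related Work

**Active statistical inference** FAQ builds on Zrnic and Candès (2024). Later work treats sampling without replacement (Wu, Nair, Maechler and Candès, 2026; Ashouritaklimi et al., 2026) and anytime-valid intervals (Hsu and Shekhar, 2026). Armstrong (2022) gives asymptotic efficiency bounds over adaptive designs. All of these start from covariates or predictions for the units. Here, that information must be bought with the same queries that are used for inference.

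**LLM evaluations** Fisch et al. (2026) and Tolochinsky et al. (2026) use matrix completion to construct control variates. Completing the whole matrix takes a number of observations that grows with $N$ (Davenport et al., 2014).

The closest oracle comparison is that of Hu et al. (2026), who allocate repeated runs of stochastic models. Under a known prior of finite entropy, they obtain a variance ratio of $1+O(N^{-1/3}+M^{-1/2})$ to a constrained Neyman oracle. They also propose a cold-start variant. In both cases every model answers every question, so $n\ge N$. Our results allow $N\gg Mn$, need no known prior, and include a matching lower bound.

**Survey sampling and multilevel estimation** Our oracle variance is the bound of Godambe and Joshi (1965). Reusing part of a sample across occasions is classical (Patterson, 1950). Our estimator combines the telescoping of multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015) with priority sampling (Ohlsson, 1998; Duffield et al., 2007). The difficulty is to learn the levels from the sample itself while keeping exact unbiasedness and the oracle's constant.

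**Online matrix prediction** NPQ uses a predictor as a black box. We instantiate it with the sign-pattern counting of Srebro et al. (2004) and with the algorithm of Hazan et al. (2012).

## 3 Method

NPQ has two parameters, an integer $R\ge1$ and a real $m>0$, with $12Rm\le n$. Put
$$a_\ell:=2^\ell m/N,\qquad n_0:=\lfloor n-6Rm\rfloor,\qquad \sigma(p):=\sqrt{p(1-p)}.$$
The *levels* are the integers $0\le\ell\le R$ with $a_\ell\le1$. Sums over $\ell$ range over the levels.

### 3.1 Nested Panels: Building a History

Before any model arrives, we draw the following independently:

- a *position* $X_j\sim\mathrm{Unif}(0,1)$ for each question;
- a *coin* $\xi_{ij}\sim\mathrm{Unif}(0,1)$ for each entry;
- for each level $\ell<R$, a *pilot panel* $B_\ell$ that contains each question independently with probability $a_\ell$.

For $x\ge a_0$, let $\ell(x)$ be the largest level with $a_\ell\le x$. For $x<a_0$, let $\ell(x)=0$. Questions with $X_j<a_0$ form the *core*.

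Two kinds of entries are *scheduled* to be queried. The *pilot entries* of level $\ell<R$ are
$$\mathcal O_\ell:=\{(i,j):j\in B_\ell,\ \xi_{ij}\le2^{-\ell}\}.$$
The *tracking entries* are those with $\ell(X_j)<R$ and $\xi_{ij}\le2^{-\ell(X_j)}$. Each level thus has twice as many questions as the previous one and observes them half as often.

**Forecasts** A *predictor* is a deterministic rule that receives a set of columns, a list of revealed entries in those columns, and a new entry. It returns a probability in $(0,1)$.

Order the entries row by row. For $\ell<R$, let $f^\ell_{ij}$ be the prediction for $(i,j)$ from the column set $B_\ell\cup\{j\}$ and all earlier entries in those columns whose coin is at most $2^{-\ell}$. Set $f^R_{ij}:=1/2$.

Each question is thus forecast as if it alone had been added to the pilot panel. These forecasts are defined at every level and do not depend on the positions. The scheduled queries let us *compute* $f_{ij}^\ell$ whenever $\ell\ge\ell(X_j)$.

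### 3.2 A Priority-Based Sampling Policy

Fix model $i$, and write $z_j=z_{ij}$ and $f_j(x)=f_{ij}^{\ell(x)}$. For $x\in[a_0,1]$ and $\lambda\in[0,1/a_0]$, define
$$\Lambda_j(x):=\max_{y\in[x,1]}\frac{\sigma(f_j(y))}{\sqrt{xy}},\qquad \pi_j(\lambda):=a_0+\mathrm{Leb}\{x\in[a_0,1]:\Lambda_j(x)>\lambda\}.\tag{1}$$
The function $\Lambda_j$ is positive, strictly decreasing and at most $1/(2a_0)$. Hence $\pi_j$ is continuous and nonincreasing, from $1$ to $a_0$.

The *priority* of question $j$ is $1/a_0$ if it is in the core, and $\Lambda_j(X_j)$ otherwise. Let $\tau$ be the $(n_0+1)$-th largest priority. We query the set $S$ consisting of the core and all questions with priority above $\tau$. Almost surely,
$$S=\{j:X_j<\pi_j(\tau)\}.$$

### 3.3 Nested Panel Inference

Let $g_j(x):=z_j$ if $(i,j)$ is a pilot entry, and $g_j(x):=f_j(x)$ otherwise. Define
$$\phi_j:=\begin{cases}\dfrac{z_j}{\pi_j(\tau)}-\displaystyle\int_{\pi_j(\tau)}^1\frac{g_j(x)}{x^2}\,dx,& j\in S,\\[3mm] \dfrac{g_j(X_j)}{X_j}-\displaystyle\int_{X_j}^1\frac{g_j(x)}{x^2}\,dx,& j\notin S,\end{cases}\qquad v_j(\lambda):=\int_{\pi_j(\lambda)}^1\frac{(z_j-g_j(x))^2}{x^2}\,dx.$$
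The estimate and its estimated variance are
$$\hat\theta_i:=\frac1N\sum_{j=1}^N\phi_j,\qquad \hat V_i:=\frac1{N^2}\sum_{j\in S}\frac{v_j(\tau)}{\pi_j(\tau)}.\tag{2}$$
These formulas use $f_j(x)$ only for $x\ge X_j$, so they are computable. If $g_j$ is constant, $\phi_j$ is the usual augmented inverse-probability-weighted term.

**Theorem 3.1.** *For every matrix $Z$, every predictor and every model $i$:*

*(a) The expected number of queries to model $i$ is at most $n$. The number exceeds $n$ with probability at most $e^{-Rm}$.*

*(b) $\mathbb E\hat\theta_i=\theta_i$ and $\mathbb E\hat V_i=\mathrm{Var}(\hat\theta_i)$.*

*(c) For all $t,\Delta>0$, with $\Phi$ the standard normal distribution function,*
$$\mathbb P\Big(|\hat\theta_i-\theta_i|>t\sqrt{\hat V_i}+\Delta\Big)\le2\Phi(-t)+\frac{4(1+t)\,n^{1/4}}{m\Delta}.$$

The proof is in Appendix A.1. For any $\gamma\in(0,\alpha)$, it follows that
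$$\hat\theta_i\pm\Big(t\sqrt{\hat V_i}+\frac{4(1+t)n^{1/4}}{\gamma m}\Big),\qquad t=\Phi^{-1}\Big(1-\frac{\alpha-\gamma}2\Big),\tag{3}$$
has coverage at least $1-\alpha$. The additive term is $o(n^{-1/2})$ when $\gamma m\gg n^{3/4}$. No variance stabilization assumption is needed.

> **Algorithm 1: Nested Panel Querying**
>
> 1. Draw the positions, coins and pilot panels.
> 2. For $i=1,\dots,M$:
>    - Query the scheduled entries of row $i$.
>    - Compute the priorities from (1), and query $S$.
>    - Report the estimate (2) and the interval (3).

## 4 Theoretical Setup

**Outcome model** To measure efficiency, we take the $z_{ij}$ to be independent $\mathrm{Bern}(p_{ij})$ variables, as in the oracle analysis of FAQ. The matrix $P=(p_{ij})$ is unknown. The target remains the realized accuracy $\theta_i$. Put
$$\sigma_{ij}:=\sigma(p_{ij}),\qquad s_i:=\frac1N\sum_j\sigma_{ij},\qquad s(P)^2:=\frac1M\sum_is_i^2.$$

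Let $\mathcal P_k$ be the closure of the set of matrices with $\mathrm{logit}\,p_{ij}=u_i^\top v_j$ for some $u_i,v_j\in\mathbb R^k$. We impose no bound, incoherence condition or distribution on the factors. Let $\mathcal P_k(s):=\{P\in\mathcal P_k:s(P)\le s\}$.

**Oracle baseline** With the convention $0/0=0$, define
$$V_i^*(y):=\frac1{N^2}\min\Big\{\sum_j\Big(\frac{\sigma_{ij}^2}{\pi_j}-\sigma_{ij}^2\Big):\pi\in[0,1]^N,\ \sum_j\pi_j\le y\Big\},\qquad V^*:=\frac1M\sum_iV_i^*(n).$$
An oracle attains $V_i^*(n)$ by sampling independently with the minimizing probabilities and using $p_{ij}$ as its prediction. The choice $\pi_j=\min\{1,n\sigma_{ij}/(Ns_i)\}$ shows that $V_i^*(n)\le s_i^2/n$, the oracle variance in Wu, Nair and Candès (2026).

Adaptivity cannot improve on this baseline.

**Proposition 4.1.** *Consider any adaptive procedure that is unbiased for $\theta_i$ for every $Z$ and makes at most $n$ expected queries to model $i$. Its mean squared error is at least $V_i^*(n)$, even if it knows $P$ and all other rows of $Z$.*

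This is the Godambe–Joshi bound for adaptive designs. Appendix A.5 proves it by the decision-tree orthogonality argument of O'Donnell and Servedio (2007).

**Metrics** We study the average error
$$\mathrm{MSE}:=\frac1M\sum_i\mathbb E(\hat\theta_i-\theta_i)^2.$$
Averaging is unavoidable, since the first model has no history. The quality of a predictor is measured by
$$\kappa_\ell:=\frac1{Mm}\,\mathbb E\sum_{(i,j)\in\mathcal O_\ell}\mathrm{KL}(p_{ij}\,\|\,f^\ell_{ij})\quad(\ell<R),\qquad\kappa_R:=1,$$
where KL is the Bernoulli divergence. Since $\mathbb E|\mathcal O_\ell|=Mm$, this is the excess log loss per entry when the predictor runs sequentially on $\mathcal O_\ell$.

## 5 Theoretical Results

**Arbitrary predictors** The first result reduces evaluation on the whole bank to prediction on the pilot panels, whose expected sizes $2^\ell m$ do not involve $N$.

**Theorem 5.1.** *For every $P$ and every predictor, NPQ satisfies*
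$$\mathrm{MSE}\le V^*+C\,\frac{s(P)^2(Rm+\sqrt n)+1}{n^2}+\frac1m\sum_\ell2^{-\ell}\kappa_\ell.$$

The proof is in Appendix A.2. The middle term is mainly the price of spending part of the budget on learning. In the last term, poor forecasts on large panels are discounted by the panel size.

**Factor models** Our main result identifies the optimal excess error. Define
$$\mathcal E:=s\sqrt{\frac kM}+\frac kM+s^{4/3}\Big(\frac kn\Big)^{1/3}+\frac kn.$$

**Theorem 5.2.**

*(a) Let $k\ge1$ and $s\in[0,1/2]$. There are a predictor and parameters $(R,m)$, depending only on $(k,s,M,n)$, such that for every $N\ge n$ and every $P\in\mathcal P_k(s)$, NPQ satisfies*
$$\mathrm{MSE}\le V^*+\frac{C\,\mathcal E\log^3(2M)}n\le\frac{s^2+C\,\mathcal E\log^3(2M)}n.$$

*(b) Let $4\le k\le\min(M,n)$, $s\le1/4$ and $n\ge C$. For all sufficiently large $N$, every procedure that makes at most $Mn$ expected queries in total satisfies*
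$$\sup_{P\in\mathcal P_k(s)}\mathrm{MSE}\ge\frac{s^2+c\,\mathcal E}n.$$
*The procedure may be biased, revisit models, and divide its budget adaptively among them.*

*(c) Suppose that $\min(M,n)/(k\log^3(2M))\to\infty$. NPQ can be tuned without knowledge of $s$ so that $\mathrm{MSE}\le V^*+o(1/n)$ and the average expected half-width of (3) is at most*
$$\Phi^{-1}(1-\alpha/2)\sqrt{V^*}+o(n^{-1/2}).$$
*Both bounds are uniform over $N\ge n$ and $P\in\mathcal P_k$.*

The proof is in Appendix A.3. It shows that the last two terms of $\mathcal E$ remain even when the question factors are known. The first two are the price of having no history. For fixed $s>0$, the number of models needed to approach the oracle is therefore of order $k$, up to logarithms, whatever the size of the bank.

**Exchangeable populations** Now let $p_{ij}=W(\alpha_i,\beta_j)$, where the $\alpha_i,\beta_j$ are independent uniform variables and $W:[0,1]^2\to[0,1]$ is an unknown measurable function. By the Aldous–Hoover theorem (Aldous, 1981), every infinite binary array with separately exchangeable rows and columns is a mixture of such models.

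**Theorem 5.3.** *For every $\varepsilon\in(0,1)$ there is a version of NPQ, tuned using only $(\varepsilon,M,n)$ and running in time polynomial in $M$ and $N$, with the following property. For every $W$,*
$$\limsup\ n\,\mathbb E[\mathrm{MSE}-V^*]\le\varepsilon$$
*along every sequence with $\min(M,n)/\log(Mn)\to\infty$ and arbitrary $N\ge n$.*

The proof is in Appendix A.4. By Proposition 4.1, a fully observed history could then lower the error of an unbiased procedure by at most $(\varepsilon+o(1))/n$.

**Why feeding back the history is not enough** FAQ draws a fresh sample for each model, so it is unbiased conditionally on the history. That property rules out the results above.

**Proposition 5.4.** *Suppose that models are evaluated in order, with at most $n$ queries each. Suppose that for every $Z$, each estimate is unbiased conditionally on the record of queries to earlier models. Then for some $P\in\mathcal P_1(0)$,*
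$$\mathrm{MSE}\ge\frac{(1-Mn/N)_+^2}{4n}-\frac1{4N}.$$

The proof is in Appendix A.5. When $N\gg Mn$, this is the worst-case error of uniform sampling, although $V^*=0$. NPQ avoids the barrier because it also uses the history as a random sample of the bank.

## 6 Discussion and Conclusion

An evaluator who chooses which history to collect can approach oracle efficiency within the ordinary evaluation budget. The number of models required is governed by the latent dimension, and estimates remain valid when the working model is wrong.

Several limitations remain.

- Validity concerns a matrix fixed independently of the design. It does not cover models trained on the panels or on scores computed from them.
- The efficiency results assume independent outcomes given $P$. The lower bounds concern squared error rather than interval width.
- The predictor in Theorem 5.2 takes exponential time. We do not know whether a polynomial-time predictor attains its rate, or which logarithmic factors are necessary.
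- Our constants are crude, and we report no experiments. In particular, the additive term in (3) is too large to be useful at budgets of a few thousand queries.

## A Proofs

### A.1 Proof of Theorem 3.1

**Budget** For a given model, different questions are scheduled independently. The core contributes $m$ expected queries. Each level $\ell<R$ contributes $m$ expected pilot queries and at most $m$ further tracking queries. The mean is therefore at most $3Rm$. By Chernoff's bound, the count exceeds $6Rm$ with probability at most $e^{-Rm}$. The set $S$ adds at most $n_0$ queries, which proves (a).

For the rest of this proof, condition on the coins and pilot panels. Then $f_j,g_j,\pi_j,v_j$ are deterministic functions, and the $X_j$ remain independent and uniform.

**An isometry** Let $h$ be bounded and vanish on $[0,a_0)$. Put
$$H(x):=\int_x^1\frac{h(y)}{y^2}\,dy,\qquad I_j(h):=H(X_j)-\frac{h(X_j)}{X_j}.$$
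Integration by parts gives $\int_0^1H=\int_0^1h/x$ and $\int_0^1H^2=2\int_0^1Hh/x$. Hence
$$\mathbb EI_j(h)=0,\qquad\mathbb EI_j(h)^2=\int_0^1\frac{h(x)^2}{x^2}\,dx.\tag{4}$$
This is a form of the hazard-rate isometry of Efron and Johnstone (1990).

Define
$$D_j(\lambda):=I_j\big((z_j-g_j)\mathbf 1_{[\pi_j(\lambda),1]}\big),\qquad w_j(\lambda):=\frac{\mathbf 1\{X_j<\pi_j(\lambda)\}}{\pi_j(\lambda)}.$$
Direct substitution gives $\phi_j-z_j=D_j(\tau)$. The function $z_j-g_j$ has constant sign, so the two terms of $D_j$ have opposite signs and $|D_j|\le1/a_0$. Also $v_j\le1/a_0$ and $w_j\le1/a_0$.

**Orthogonality** Let $\mathcal H_\lambda$ reveal the indices $j$ with $X_j\ge\pi_j(\lambda)$, together with their positions. This filtration increases with $\lambda$.

The increments of $D_j$ and $w_j$ after time $\lambda$ are functions of $X_j$. They have mean zero and vanish outside $\{X_j<\pi_j(\lambda)\}$. Thus $D_j$ and $w_j$ are bounded right-continuous martingales. By independence, so are $D_jD_l$ and $w_jw_l$ for $j\ne l$.

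Let $K(\lambda):=\#\{j:X_j<\pi_j(\lambda)\}$. For $\lambda<1/a_0$, this almost surely counts the priorities above $\lambda$. Hence $\{\tau\le\lambda\}=\{K(\lambda)\le n_0\}$, and $\tau$ is a bounded stopping time.

Optional stopping shows that each of the families
$$\{D_j(\tau)\}_j,\qquad\{w_j(\tau)\}_j,\qquad\{D_j(\tau)-D_j(\lambda)\}_j\quad(\lambda\text{ fixed})\tag{5}$$
is pairwise uncorrelated. For the last family, stop at $\tau\wedge\lambda$ and at $\tau\vee\lambda$.

**Unbiasedness** Let $T$ be the $n_0$-th largest priority. Let $\tau_j$ be the $n_0$-th largest among questions other than $j$. Then $\tau\le\tau_j\le T$, and $\tau_j$ is independent of $X_j$.

If $j\in S$, then $\tau=\tau_j$. If $j\notin S$, then from time $\tau$ onward $D_j$ is constant and $w_j=0$. We may therefore replace $\tau$ by $\tau_j$ in $D_j$, $w_j$ and $v_jw_j$. By (4),
$$\mathbb ED_j(\tau)=0,\qquad\mathbb ED_j(\tau)^2=\mathbb Ev_j(\tau_j)=\mathbb E[v_j(\tau)w_j(\tau)].$$
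Together with (5), this proves (b). Since $v_j$ is nondecreasing, it also gives
$$\mathbb E(\hat\theta_i-\theta_i)^2\le N^{-2}\sum_j\mathbb Ev_j(T).\tag{6}$$

**Concentration of the threshold** Let $\mu(\lambda):=\sum_j\pi_j(\lambda)$, which decreases continuously from $N$ to $m$. Put $r:=\lceil\sqrt{n_0}\rceil$ and $n':=n_0-r+1$. Our parameter ranges give $r\ge6$ and $n'\ge n/3$.

**Lemma A.1.** *For all $y>0$, $\mathbb P(\mu(T)<y)\le(y/n')^r$. Moreover,*
$$\mathbb E(n_0-\mu(T))_++\mathbb E(\mu(\tau)-n_0)_+\le9\sqrt n.$$

*Proof.* The first claim is trivial unless $m<y<N$. In that range choose $\lambda_y$ with $\mu(\lambda_y)=y$. Then $K(\lambda_y)$ is a sum of independent Bernoulli variables with mean $y$, so its $r$-th factorial moment is at most $y^r$.

If $\mu(T)<y$, then $T>\lambda_y$ and $K(\lambda_y)\ge n_0$. Markov's inequality gives the first claim. Integrating it yields
$$\mathbb E(n_0-\mu(T))_+\le r-1+\frac{n'}{r+1}\le2\sqrt{n_0}.$$

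If $\mu(\tau)>y=n_0+t$, then $K(\lambda_y)\le n_0$. By Chernoff's bound, this has probability at most
$$e^{-t^2/(2(n_0+t))}\le e^{-t^2/(4n_0)}+e^{-t/4}.$$
The integral over $t>0$ is at most $2\sqrt{n_0}+4$. ∎

**Coverage** Choose $\lambda^\circ$ with $\mu(\lambda^\circ)=n_0$. We have $|v_j(\lambda)-v_j(\lambda')|\le a_0^{-2}|\pi_j(\lambda)-\pi_j(\lambda')|$. Using $\tau\le\tau_j\le T$, monotonicity and Lemma A.1,
$$\delta:=N^{-2}\sum_j\mathbb E|v_j(\tau_j)-v_j(\lambda^\circ)|\le\frac{9\sqrt n}{m^2}.$$

Let $A^\circ:=N^{-1}\sum_jD_j(\lambda^\circ)$, with variance $V^\circ:=N^{-2}\sum_jv_j(\lambda^\circ)$. By (4) and (5), $\mathbb E(\hat\theta_i-\theta_i-A^\circ)^2=\delta$.

A sum of independent centered variables $Y_j$ with total variance $V$ is within Wasserstein-1 distance $\sum_j\mathbb E|Y_j|^3/V$ of $\mathcal N(0,V)$ (Goldstein, 2010). The summands of $A^\circ$ are bounded by $1/m$. On an extended probability space there is therefore $\Gamma\sim\mathcal N(0,V^\circ)$ with
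$$\mathbb E|\hat\theta_i-\theta_i-\Gamma|\le\sqrt\delta+1/m.$$

Next let $\tilde V:=N^{-2}\sum_jv_j(\lambda^\circ)w_j(\tau)$. Replacing $\tau$ by $\tau_j$ gives $\mathbb E|\tilde V-\hat V_i|\le\delta$. By (5), $\tilde V$ has mean $V^\circ$ and variance at most $N^{-4}\sum_jv_j(\lambda^\circ)^2/a_0\le V^\circ/m^2$. Since $|\sqrt a-\sqrt b|\le\min\{|a-b|^{1/2},|a-b|/\sqrt b\}$,
$$\mathbb E\big|\sqrt{\hat V_i}-\sqrt{V^\circ}\big|\le\sqrt\delta+1/m.$$

On the event in (c), either $|\Gamma|>t\sqrt{V^\circ}$ or
$$|\hat\theta_i-\theta_i-\Gamma|+t\big|\sqrt{\hat V_i}-\sqrt{V^\circ}\big|>\Delta.$$
Markov's inequality and $\sqrt\delta+1/m\le4n^{1/4}/m$ complete the proof. ∎

### A.2 Proof of Theorem 5.1

We first show that the priority rule nearly solves the oracle's allocation problem at every threshold.

**Lemma A.2.** *Fix $(i,j)$, write $\sigma=\sigma_{ij}$, and let $e:=\sup_{x\in[a_0,1]}(\sigma-\sigma(f_j(x)))^2/x$. For $\lambda>0$, $\pi=\pi_j(\lambda)$ and any $\pi'\in[0,1]$,*
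$$\frac{\sigma^2}\pi+\lambda^2(\pi-a_0)\le\frac{\sigma^2}{\pi'}+\lambda^2\pi'+e.$$

*Proof.* Put
$$F(x):=\frac{\sigma^2}x+\lambda^2x=2\lambda\sigma+\Big(\frac\sigma{\sqrt x}-\lambda\sqrt x\Big)^2.$$
Since $F(\pi')\ge2\lambda\sigma$, the claim holds whenever $|\sigma/\sqrt\pi-\lambda\sqrt\pi|\le\sqrt e$.

Suppose that $\lambda\pi\ge\sigma$. If $\pi=a_0$, the left side is at most $\lambda\sigma$ and we are done. Otherwise $\Lambda_j(x)>\lambda$ for $a_0\le x<\pi$. For some $y\ge x$ we then have
$$\lambda\sqrt x<\frac{\sigma(f_j(y))}{\sqrt y}\le\frac\sigma{\sqrt x}+\sqrt e.$$
Let $x\uparrow\pi$.

Suppose that $\lambda\pi<\sigma$. If $\pi=1$, then $\pi$ minimizes $F$ on $[0,1]$ and we are done. Otherwise $\Lambda_j(x)\le\lambda$ for $x>\pi$, so
$$\lambda\sqrt x\ge\frac{\sigma(f_j(x))}{\sqrt x}\ge\frac\sigma{\sqrt x}-\sqrt e.$$
Let $x\downarrow\pi$. ∎

**Two inequalities** First,
$$(p-f)^2+(\sigma(p)-\sigma(f))^2\le\mathrm{KL}(p\|f).\tag{7}$$
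Indeed, the left side equals $1-b^2$, where $b=\sqrt{pf}+\sqrt{(1-p)(1-f)}$. Jensen's inequality gives $\mathrm{KL}(p\|f)\ge-2\log b\ge1-b^2$.

Second, for $y>0$,
$$V_i^*(y)\le V_i^*(n)+s_i^2(1/y-1/n)_+.\tag{8}$$
Only $y<n$ needs proof. Discard coordinates with $\sigma_{ij}=0$ and take $\pi$ optimal for budget $n$. Set $1/\pi_j':=1/\pi_j+t/\sigma_{ij}$, where $t=Ns_i(1/y-1/n)$. This raises the normalized objective by $s_i^2(1/y-1/n)$. The map $(a,b)\mapsto(1/a+1/b)^{-1}$ is concave and homogeneous, hence superadditive. Therefore $\sum_j\pi_j'\le(1/n+t/(Ns_i))^{-1}=y$.

**One model** The forecasts for row $i$, the functions $\pi_j$ and the threshold $T$ are determined by the design, the earlier rows and the pilot entries of row $i$. Condition on these. A pilot entry has $v_j=0$, and every other $z_{ij}$ is still $\mathrm{Bern}(p_{ij})$. Hence (6) gives $\mathbb E(\hat\theta_i-\theta_i)^2\le\mathbb EQ_i$, where
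$$Q_i:=\frac1{N^2}\sum_j\int_{\pi_j(T)}^1\frac{\sigma_{ij}^2+(p_{ij}-f_j(x))^2}{x^2}\,dx\le\frac1m.$$

By Lemma A.1 and $2m/n'\le1/2$, the event $\{\mu(T)<2m\}$ contributes at most
$$m^{-1}(2m/n')^r\le(6/n)\,2^{1-r}\le C/n^2$$
to $\mathbb EQ_i$.

On the complementary event, sum Lemma A.2 over $j$, with $\lambda=T$ and with $\pi'$ optimal for the budget $\mu(T)-m=\sum_j(\pi_j(T)-a_0)$. The terms in $\lambda^2$ can then be dropped. The remaining errors satisfy
$$e\le\sum_\ell\frac{(\sigma_{ij}-\sigma(f_{ij}^\ell))^2}{a_\ell},\qquad\int_{a_0}^1\frac{(p_{ij}-f_j(x))^2}{x^2}\,dx\le\sum_\ell\frac{(p_{ij}-f_{ij}^\ell)^2}{a_\ell}.$$
By (7), it follows that
$$Q_i\le V_i^*(\mu(T)-m)+\frac1{N^2}\sum_j\sum_\ell\frac{\mathrm{KL}(p_{ij}\|f_{ij}^\ell)}{a_\ell}.\tag{9}$$

For $\mu\ge2m$, we have $1/(\mu-m)\le1/\mu+2m/\mu^2$. By Lemma A.1, $\mu(T)$ stochastically dominates $n'U^{1/r}$ with $U$ uniform. By (8), the expected contribution of the first term in (9) is therefore at most
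$$V_i^*(n)+s_i^2\Big(\frac r{(r-1)n'}-\frac1n+\frac{2mr}{(r-2)n'^2}\Big)\le V_i^*(n)+Cs_i^2\,\frac{Rm+\sqrt n}{n^2}.$$

**From the pilot to the bank** For $\ell<R$, the forecast $f_{ij}^\ell$ depends neither on $\xi_{ij}$ nor on whether $j\in B_\ell$. It is thus independent of the event $\{(i,j)\in\mathcal O_\ell\}$, which has probability $m/N$. Hence
$$\frac1{MN}\sum_{i,j}\mathbb E\,\mathrm{KL}(p_{ij}\|f_{ij}^\ell)=\kappa_\ell.$$
For $\ell=R$, the left side is at most $\log2\le\kappa_R$. Averaging (9) over $i$ and using $Na_\ell=2^\ell m$ proves the theorem. ∎

### A.3 Proof of Theorem 5.2

#### A.3.1 Upper bounds

Given $L$ columns, divide $[0,1]$ into $M$ equal cells. Round every rank-$k$ logistic $M\times L$ matrix entrywise to the cell midpoints, and call the resulting finite set $\mathcal Q$.

A rounded matrix is determined by the signs of the quadratic polynomials $u_i^\top v_j-\mathrm{logit}(t/M)$ for $1\le t<M$. There are $D=k(M+L)$ variables and at most $M^2D$ polynomials. Any $J\ge D\ge2$ polynomials of degree at most $d$ in $D$ variables have at most $(50dJ/D)^D$ sign patterns (Matoušek, 2002, Theorem 6.2.1). Therefore
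$$\log|\mathcal Q|\le k(M+L)\log(100M^2).$$

The restriction of any $P\in\mathcal P_k$ to these columns is entrywise within $1/(2M)$ of some $(q_{ij})\in\mathcal Q$. For that matrix,
$$\mathrm{KL}(p_{ij}\|q_{ij})\le\frac{(p_{ij}-q_{ij})^2}{q_{ij}(1-q_{ij})}\le\frac1M.$$

Use the Bayes predictor with a uniform prior on $\mathcal Q$. Its cumulative log loss exceeds that of any member of $\mathcal Q$ by at most $\log|\mathcal Q|$. Since $\mathbb E|B_\ell|=2^\ell m$,
$$\kappa_\ell\le k\log(100M^2)\Big(\frac1m+\frac{2^\ell}M\Big)+\frac1M\qquad(\ell<R).$$

Take $R=\lceil\log_2\min(M,n)\rceil$ and $m=\rho n/(12R)$ with $\rho\in(0,1]$. Then $2^{-R}\le1/M+1/m$, and Theorem 5.1 gives
$$n(\mathrm{MSE}-V^*)\le Cs(P)^2\Big(\rho+\frac1{\sqrt n}\Big)+Ck\log^3(2M)\Big(\frac1{M\rho}+\frac1{n\rho^2}\Big).\tag{10}$$

For (a), choose
$$\rho=\min\Big\{1,\ \max\Big(\frac1s\sqrt{\frac kM},\ \Big(\frac k{ns^2}\Big)^{1/3}\Big)\Big\},$$
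with $\rho=1$ if $s=0$. Each of $s^2\rho$, $s^2/\sqrt n$, $k/(M\rho)$ and $k/(n\rho^2)$ is then at most $\mathcal E$.

For (c), put $\omega:=\min(M,n)/(k\log^3(2M))$. Choose $\rho=\omega^{-1/5}$ and $\gamma=\alpha/\log n$. The right side of (10) tends to zero. Also $m\ge cn^{4/5}/\log n$, so the additive term in (3) is $o(n^{-1/2})$. Finally, Theorem 3.1(b) and Jensen's inequality give $M^{-1}\sum_i\mathbb E\hat V_i^{1/2}\le\sqrt{\mathrm{MSE}}$. ∎

#### A.3.2 Lower bound

We bound the Bayes risk under two kinds of priors on $\mathcal P_k(s)$.

**A posterior variance bound** Let $p\sim\mathrm{Beta}(\nu,\nu)$, and suppose that an adaptive procedure observes $t$ conditionally independent $\mathrm{Bern}(p)$ variables. If $\hat p$ is the posterior mean, the posterior variance is $\sigma(\hat p)^2/(t+2\nu+1)$. Moreover,
$$\mathbb E\sigma(\hat p)\ge2\,\mathbb E[\hat p(1-\hat p)]\ge2\,\mathbb E[p(1-p)]=\frac\nu{2\nu+1}.$$
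By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{Var}(p\mid\text{data})\ge\frac{(\nu/(2\nu+1))^2}{\mathbb Et+2\nu+1}.\tag{11}$$

**Common construction** Call the first $\lfloor2sN\rfloor$ questions *noisy*. Model $i$ answers each of them correctly with probability $p_i$. The $p_i$ are independent $\mathrm{Beta}(\nu,\nu)$ variables with $2\nu+1=\sqrt n$. This uses one factor coordinate.

The other questions are *deterministic*: their probabilities lie in $\{0,1\}$ and are drawn independently of the $p_i$. Thus $s(P)\le s$.

In each construction below, $\theta_i-(2sp_i+y_i)\to0$ in $L^2$ as $N\to\infty$, where $y_i$ is the limiting contribution of the deterministic questions. By the triangle inequality, it suffices to bound the risk of estimating $2sp_i+y_i$.

Each query concerns just one of the independent components of the prior. The likelihood therefore factorizes, and posterior variances add.

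Let $Mq$ be the expected number of queries to deterministic questions, so that $q\le n$. Let $Y:=M^{-1}\sum_i\mathbb E\,\mathrm{Var}(y_i\mid\text{data})$. By (11) and convexity, $n$ times the Bayes risk is at least
$$\frac{ns^2(1-n^{-1/2})^2}{n-q+\sqrt n}+nY\ \ge\ s^2-\frac{3s^2}{\sqrt n}+\frac{s^2q}{2n}+nY.\tag{12}$$

**Unknown questions** Divide the models into $d=k-1$ families, each of size at least $M/(2d)$. For family $a$, draw $\beta_a$ uniformly on $[0,1]$. On each deterministic question, all members of the family share one $\mathrm{Bern}(\beta_a)$ outcome, independently across questions and families.

One factor coordinate per family realizes this pattern in the limit of infinite logits. Here $y_i=(1-2s)\beta_a$ for $i$ in family $a$.

Apply (11) with $\nu=1$. Using $1-2s\ge1/2$, convexity and $d\le M$,
$$Y\ge\frac1{72(Mq/d+3)}\ge\frac d{72M(q+3)}.$$
The AM–GM inequality and $q+3\le2n$ give
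$$\frac{s^2(q+3)}{2n}+nY\ge c\Big(s\sqrt{\frac kM}+\frac kM\Big).\tag{13}$$

**Known questions** Put $d=\lfloor k/2\rfloor-1\ge k/5$. Divide the deterministic questions into $d$ regions of $b$ blocks each, with nearly equal block sizes. Number the $h=db$ blocks $1,\dots,h$.

Independently for each model and region, with probability $1/2$ the model solves nothing in the region. Otherwise it solves exactly one uniformly chosen block. Thus $y_i$ is $(1-2s)/h$ times the number of solved blocks.

The polynomial $\tfrac14-\prod_{t\text{ solved}}(x-t)^2$ has degree at most $2d$. It is positive at the solved blocks and negative at the others. The fixed question factors $(1,x,\dots,x^{2d})$ therefore realize every such pattern in the limit. The total dimension is $2d+2\le k$.

Consider one model and region, queried $t$ times. With probability at least $1/2-2\mathbb Et/b$, no block is solved and $t\le b/2$. On that event, the posterior probability that some block is solved lies in $[1/3,1/2]$. Hence, if $q\le h/8$,
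$$Y\ge\frac29\cdot\frac1{4h^2}\Big(\frac d2-\frac{2q}b\Big)\ge\frac d{72h^2}.$$

Choosing a multiple $h$ of $d$ in $[8n,9n]$ forces $q\le h/8$, and gives
$$nY\ge ck/n.\tag{14}$$

If $s>0$, we may instead choose a multiple $h$ of $d$ in $[h_0,2h_0]$, where $h_0=(dn^2/s^2)^{1/3}\ge d$. Considering the cases $q>h/8$ and $q\le h/8$ gives
$$\frac{s^2q}{2n}+nY\ge\min\Big\{\frac{s^2h}{16n},\frac{nd}{72h^2}\Big\}\ge cs^{4/3}\Big(\frac kn\Big)^{1/3}.\tag{15}$$

**Conclusion** Use the prior that gives the largest of (13)–(15). By (12), $n$ times its Bayes risk is at least $s^2+c\,\mathcal E-Cs^2/\sqrt n$. Since $s^2/\sqrt n\le n^{-1/6}\mathcal E$, the last term is absorbed once $n\ge C$. ∎

### A.4 Proof of Theorem 5.3

We use the following case of Hazan et al. (2012, Theorem 1). Let $\mathcal A\subseteq[-1,1]^{M\times L}$. Suppose that for each $A\in\mathcal A$, the matrix $\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$ is a difference of two positive semidefinite matrices with diagonal entries at most $1$ and total trace at most $M+L$. Then a polynomial-time algorithm predicts any sequence of $J$ entries, under convex $G$-Lipschitz losses, with regret at most
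$$CG\sqrt{J(M+L)\log(2(M+L))}$$
against $\mathcal A$. By the doubling trick, $J$ need not be known.

The hypothesis holds for all $A=UV^\top$, of any inner dimension, such that the rows of $U$ and $V$ have norm at most one. The two matrices are one half of the Gram matrices of the stacked rows $(U;V)$ and $(U;-V)$.

Convert each prediction $a$ into the probability with logit $Ga$. The log loss is then convex and $G$-Lipschitz in $a$. Let
$$\eta_G(P):=\inf\frac1{MN}\sum_{i,j}\mathrm{KL}(p_{ij}\|q_{ij}),$$
where the infimum is over $\mathrm{logit}\,q_{ij}=Gu_i^\top v_j$ with $\|u_i\|,\|v_j\|\le1$.

Assume $2^R\le n$, and put $Y=M+|B_\ell|$. Jensen's inequality under the size-biased law gives
$$\mathbb E[Y\log2Y]\le\mathbb EY\,\log\frac{2\,\mathbb EY^2}{\mathbb EY}\le C(M+2^\ell m)\log(Mn).$$
By Cauchy–Schwarz and $\mathbb E|\mathcal O_\ell|=Mm$, for $\ell<R$ we obtain
$$\kappa_\ell\le\eta_G(P)+CG\sqrt{(1/m+2^\ell/M)\log(Mn)}.$$
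Summing over the levels,
$$\sum_\ell2^{-\ell}\kappa_\ell\le2\eta_G(P)+2^{-R}+CG\sqrt{\frac{\log(Mn)}{\min(M,m)}}.\tag{16}$$

We claim that $\mathbb E\eta_G(P)\to0$ as $G\to\infty$, uniformly in $M$ and $N$. Let $W_d$ be the average of $W$ over the cells of a $2^d\times2^d$ grid. Then $W_d\to W$ in $L^1$. With $h$ the binary entropy,
$$\int\mathrm{KL}(W\|W_d)=\int h(W_d)-\int h(W)\to0.$$
Replacing $W_d$ by $(1-t)W_d+t/2$ adds at most $-\log(1-t)$ to this divergence. The logits then form a fixed finite matrix, which has an admissible factorization for all large $G$. This proves the claim.

Finally, fix $R$ with $R2^{-R}\le\varepsilon^2$. Take
$$m=\frac{\varepsilon n}{12R},\qquad G=\Big(\frac{\min(M,n)}{\log(Mn)}\Big)^{1/4}.$$
The first and third terms of (16) vanish in expectation. Theorem 5.1 gives
$$\limsup\ n\,\mathbb E[\mathrm{MSE}-V^*]\le C\varepsilon+\frac{12R2^{-R}}\varepsilon\le(C+12)\varepsilon.$$
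Rescaling $\varepsilon$ proves the bound. NPQ runs the predictor at most $MNR$ times, so its running time is polynomial. ∎

### A.5 Proofs of Propositions 4.1 and 5.4

**Proposition 4.1** Treat the other rows as part of the random seed, and drop the index $i$. Let $D:=N(\hat\theta-\theta)$, which we may assume is square integrable. Let $A_j$ indicate that question $j$ is queried. Put
$$\pi_j:=\mathbb EA_j,\qquad e_j:=z_j-p_j,\qquad\psi_j:=(A_j-\pi_j)e_j.$$

The indicator $A_j$ does not depend on $z_j$. Hence $\mathbb E\psi_j^2=\pi_j(1-\pi_j)\sigma_j^2$, and $\mathbb E[A_je_je_l]=0$ for $l\ne j$. Also $\mathbb E[A_jA_le_je_l]=0$, because whichever of the two is queried later has conditional mean zero. The $\psi_j$ are therefore orthogonal.

Unbiasedness gives $\mathbb E[De_j]=0$. Since $(1-A_j)\hat\theta$ does not depend on $z_j$,
$$\mathbb E[D\psi_j]=-\mathbb E[(1-A_j)De_j]=(1-\pi_j)\sigma_j^2.$$
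In particular, $\pi_j>0$ whenever $\sigma_j>0$. Bessel's inequality gives $\mathbb ED^2\ge\sum_j(\sigma_j^2/\pi_j-\sigma_j^2)$. As $\sum_j\pi_j\le n$, the claim follows. ∎

**Proposition 5.4** Let all rows equal one vector of independent fair bits. Every realization belongs to $\mathcal P_1(0)$.

Condition on the record before model $i$. At least $N':=(N-Mn)_+$ bits have not been queried, and they remain independent and fair. By assumption, the continuation of the procedure is unbiased for every value of row $i$. Proposition 4.1 and Cauchy–Schwarz bound its conditional mean squared error below by
$$\frac1{N^2}\Big(\frac{N'^2}{4n}-\frac N4\Big).$$
Average over the record and over $i$, and choose a realization whose error is at least the average. ∎
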